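# Budgeted Experiment Design with Arbitrary Experiment Sizes and Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghassami, Salehkaleybar, Kiyavash and Bareinboim showed how to choose $k$ non-adaptive single-variable experiments that orient, on average, a $1-1/e$ fraction of the optimal number of edges of a causal graph. For experiments on several variables, the best published ratio is $1-e^{-1/e}\approx0.308$. We obtain the ratio $1-1/e-\epsilon\approx0.632$ in polynomial time for any number of experiments, including one, with any list of size limits and any fixed number of cost budgets. The prior and the edge weights are arbitrary, and at this generality the ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The main tool is a new semidefinite rounding, which also raises the ratio for hypergraph Max-Cut with a size limit from $1/2$ to $1-1/e-\epsilon$. For the uniform prior and bounded clique number, we improve the ratio to $1-\epsilon$.

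## 1. Introduction

Observational data generally determine a causal directed acyclic graph (DAG) only up to Markov equivalence. The remaining edge directions must be learned from experiments in which some variables are randomized.

One line of work seeks the cheapest experiments that identify the whole graph. It has treated limits on the size of an experiment (Eberhardt et al., 2005; Shanmugam et al., 2015) and additive costs on the variables (Kocaoglu et al., 2017; Lindgren et al., 2018).

A second line fixes the resources and asks how much can be learned. Ghassami et al. (2018) considered $k$ experiments of size one. They proved that the average number of oriented edges is monotone and submodular, so a greedy algorithm has ratio $1-1/e-\epsilon$. Their algorithm is polynomial for bounded degree, and the sampler of Wienöbst et al. (2023) makes it polynomial on all graphs.

Sussex et al. (2021) allowed larger experiments with a common size limit. Randomizing both ends of an edge together does not reveal its direction, so the objective is no longer monotone in the targets. For hard interventions they obtained the ratio $1-e^{-1/e}$, and $1/e$ for a single experiment, through non-monotone submodular maximization. Substituting the $0.401$-approximation of Buchbinder and Feldman (2024) raises the first ratio only to about $0.33$.

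We treat the problem as a hypergraph cut problem. For such problems with prescribed part sizes, Ageev and Sviridenko (2000) obtained $1/2$ in general, and $1-1/e$ when no hyperedge has size two. When all hyperedges have size two, semidefinite programming gives $0.858$ for two parts (Raghavendra and Tan, 2012; Makarychev et al., 2025). Our hypergraphs contain both kinds. Large hyperedges leave no slack above $1-1/e$, so the rounding must gain on pairs while losing nothing on large hyperedges.

**Contributions.**

- We give a rounding that splits a hyperedge of fractional value $z$ with probability at least $1-e^{-z}$, whatever its size (Theorem 1).
- We derive a $(1-1/e-\epsilon)$-approximation for hypergraph cuts under any fixed number of linear budgets (Theorem 2).
- Our main result removes the size-one restriction from the theorem of Ghassami et al. with no loss in the ratio. It covers a single experiment, experiments of unequal sizes, and non-uniform costs (Theorem 3).
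- For the uniform prior and bounded clique number, we give a deterministic approximation scheme (Theorem 4). This includes the bounded-degree setting of Ghassami et al. (2018).

## 2. Problem Description

We assume causal sufficiency, faithfulness and hard interventions. The input is the essential graph of a Markov equivalence class $\mathcal G$ on a set $V$ of $n$ variables. Its undirected part $H$ is chordal. The members of $\mathcal G$ correspond to the acyclic orientations of $H$ without v-structures.

**Definition 1.** A set $S$ *splits* a set $h$ if $\emptyset\ne S\cap h\ne h$.

An *experiment* is a subset of $V$. It reveals the direction of each edge that it splits. A *design* is a list $\mathcal E=(\mathcal E_1,\dots,\mathcal E_k)$ of experiments.

**Definition 2.** For $G\in\mathcal G$, let $[G]_{\mathcal E}$ consist of the members of $\mathcal G$ that agree with $G$ on every edge split by some $\mathcal E_i$. Let $R(\mathcal E,G)$ be the set of edges of $H$ on which all members of $[G]_{\mathcal E}$ agree.

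The Meek rules compute $R(\mathcal E,G)$ in polynomial time (Meek, 1995). Given edge weights $w\ge0$ and a prior $\pi$ on $\mathcal G$ from which we can sample, put
$$\mathcal D(\mathcal E)=\mathbb E_{G\sim\pi}\sum_{uv\in R(\mathcal E,G)}w(uv).$$
The uniform prior can be sampled in polynomial time (Wienöbst et al., 2023). Given positive integers $m_1,\dots,m_k$, nonnegative rational costs $c_1,\dots,c_d$ and budgets $B_1,\dots,B_d$, our problem is
$$\max\ \mathcal D(\mathcal E)\quad\text{s.t.}\quad|\mathcal E_i|\le m_i\ \ (i\le k),\qquad\sum_{i}\sum_{v\in\mathcal E_i}c_j(v)\le B_j\ \ (j\le d).\tag{1}$$
Write $\mathrm{OPT}$ for its value. Ghassami et al. (2018) treat $m_i=1$, $d=0$, $w=1$ and uniform $\pi$. Sussex et al. (2021) treat equal $m_i$ and $d=0$.

We assume that some edge of maximum weight has an endpoint that we can afford to intervene on. This is automatic if each single variable is affordable. For $w=1$ it fails only when $\mathrm{OPT}=0$. With $W$ the total weight, it gives $\mathrm{OPT}\ge W/n^2$.

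As is customary, we treat semidefinite programs as solved exactly and Gaussian variables as sampled exactly. Throughout, $0<\epsilon,\delta<1/2$.

## 3. Proposed Approach

### 3.1. Reduction to Hypergraph Cuts

We use two known facts.

- **(F1)** If all experiments have size one, then $R(\mathcal E,G)=\bigcup_iR((\mathcal E_i),G)$. This is Lemma 2 of Ghassami et al. (2018); Choo and Shiragur (2023) give a corrected proof.
- **(F2)** Consider the connected components of $H\setminus R(\mathcal E,G)$. The members of $[G]_{\mathcal E}$ are exactly the DAGs obtained from $G$ by reorienting these components independently, each without cycles or v-structures (Hauser and Bühlmann, 2012).

For an edge $uv$ of $H$, let $M_G(uv)$ be the set of variables whose single intervention orients $uv$. It contains $u$ and $v$. These sets were studied by Choo and Shiragur (2023).

**Lemma 1.** *The edge $uv$ belongs to $R(\mathcal E,G)$ if and only if some $\mathcal E_i$ splits $M_G(uv)$.*

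*Proof.* Write $M=M_G(uv)$. By (F1), separate interventions on all variables outside $M$ do not orient $uv$. Hence some $G'\in\mathcal G$ reverses $uv$ and differs from $G$ only on edges inside $M$. If no experiment splits $M$, then $G'\in[G]_{\mathcal E}$, so $uv\notin R(\mathcal E,G)$.

Conversely, suppose that $uv$ lies in a component $K$ of $H\setminus R(\mathcal E,G)$. By (F2), some member of $\mathcal G$ reverses $uv$ and differs from $G$ only inside $K$. Hence $M\subseteq V(K)$. No experiment splits an edge of the connected graph $K$, so none splits $M$. ∎

Let $\mathcal H$ be a family of subsets $h\subseteq V$ of size at least two, with weights $w_h\ge0$. Let $F(\mathcal E)$ be the total weight of the hyperedges split by at least one experiment. By Lemma 1, both $\mathcal D$ and its sample averages have this form.

**Lemma 2.** *Draw $N=\lceil n^4\eta^{-2}(nk+\ln(4/\delta))\rceil$ independent DAGs from $\pi$. For each sample $G$ and edge $uv$, include $M_G(uv)$ with weight $w(uv)/N$. With probability at least $1-\delta/2$, every design satisfies $|F(\mathcal E)-\mathcal D(\mathcal E)|\le\eta\,\mathrm{OPT}$.*

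*Proof.* By Hoeffding's inequality, a fixed design has error above $\eta W/n^2$ with probability at most $2e^{-2N\eta^2/n^4}$. There are at most $2^{nk}$ designs. ∎

We identify a design with a subset of $\Omega=V\times[k]$. If $S$ splits $h$ and $v\in S\cap h$, then every subset of $S$ containing $v$ splits $h$. This has three consequences.

- **(P1)** $F(Y\cup Y')\le F(Y)+F(Y')$.
- **(P2)** If a random $Y'\subseteq Y$ contains each element of $Y$ with probability at least $\theta$, then $\mathbb EF(Y')\ge\theta F(Y)$.
- **(P3)** Partitioning an experiment into several experiments does not decrease $F$.

The next lemma reduces the number of size constraints to a constant.

**Lemma 3.** *Suppose $m_1\ge\dots\ge m_k$ and $k>K\ge2$. Replace the experiments by $K$ experiments with size limits $m_i+m_{i+K}+m_{i+2K}+\cdots$, for $i\le K$, and keep the cost budgets. The new maximum of $F$ is at least $1-2/K$ times the old one. Every new feasible design converts to an old feasible design of no smaller value.*

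The proof is in Appendix A.

### 3.2. The Rounding Subroutine

**Definition 3.** A vector $x$ with entries in $[0,1]$ and a symmetric matrix $P$ form a *moment pair* if:

1. $P_{vv}=x_v$ and $\max(0,x_u+x_v-1)\le P_{uv}\le\min(x_u,x_v)$;
2. $C=P-xx^\top$ is positive semidefinite;
3. the numbers $\tau_{uv}=x_u+x_v-2P_{uv}$ satisfy the triangle inequality.

**Definition 4.** A number $z\in[0,1]$ is *admissible* for a hyperedge $h$ under the following conditions.

- If $h=\{u,v\}$, we require $z\le\tau_{uv}$.
- If $|h|=3$, we require $z\le\frac12\sum_{\{u,v\}\subset h}\tau_{uv}$.
- If $|h|\ge4$, we require, for every $v\in h$,
$$z\le x_v+\sum_{u\in h\setminus v}(x_u-P_{uv}),\qquad z\le1-x_v+\sum_{u\in h\setminus v}(x_v-P_{uv}).\tag{2}$$

The inequalities (2) are the union bounds of Kounias (1968). If $x$ is the indicator of a set $S$ and $P=xx^\top$, then the indicator that $S$ splits $h$ is admissible.

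Let $\Phi$ be the standard normal distribution function, and let $\sigma_v^2=x_v(1-x_v)$. For $0<t<1$, define
$$f_x(t)=\begin{cases}1-(1-t)^{x/(1-x)},&0\le x\le1/2,\\ t^{(1-x)/x},&1/2\le x\le1.\end{cases}$$

> **Subroutine 1: Beta Rounding**
>
> **Input:** a moment pair on $V$.
>
> 1. Draw jointly Gaussian standard variables $g_v$ with correlations $\rho_{uv}=C_{uv}/(\sigma_u\sigma_v)$. If $\sigma_v=0$, take $g_v$ independent of the rest.
> 2. Set $p_v=f_{x_v}(\Phi(g_v))$.
> 3. Select each $v$ independently with probability $p_v$.

Turning Gaussian projections into coin biases is the RPR² scheme of Feige and Langberg (2006). What is new here is the choice of $f_x$ and the following bound.

**Theorem 1.** *If $z$ is admissible for $h$, the selected set splits $h$ with probability at least $1-e^{-z}$. Moreover, for all $u,v$, possibly equal,*
$$\mathbb Ep_v=x_v,\qquad|\operatorname{Cov}(p_u,p_v)|\le\tfrac43\sigma_u\sigma_v|C_{uv}|.\tag{3}$$

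The proof is in Appendix B. For pairs, it shows that enough negative correlation survives the rounding. For large hyperedges, it shows that (2) pays for the harm done by positive correlations.

### 3.3. The Design Algorithm

Consider maximizing $F(Y)$ over $Y\subseteq\Omega$ under $q\ge1$ constraints $c_j(Y)\le B_j$. Here each $c_j$ is any nonnegative additive cost on $\Omega$. A size limit on one experiment is such a constraint. Set
$$\eta=\frac{\epsilon}{14q},\qquad L=\lceil3q^2/\eta^4\rceil,\qquad\Lambda=q^4L^2.$$

We begin with partial enumeration, as is standard for knapsack problems. A *guess* consists of $L$-element sets $A_1,\dots,A_q$ whose union $A$ is feasible. The set $A_j$ stands for the most $c_j$-expensive elements of an optimum. Put
$$\theta_j=\min_{a\in A_j}c_j(a),\qquad b_j=B_j-c_j(A),\qquad s_j=b_j+L\theta_j\le B_j.$$
Call $a\notin A$ *free* if $c_j(a)\le\theta_j$ for all $j$. Put $\xi_a=\sum_jc_j(a)/s_j$ for free $a$, and $\xi_a=0$ otherwise. If $s_j=0$, free elements have no $c_j$-cost, and we omit $j$ from such sums.

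Let $\mathcal K_0$ be the set of points $(x,P,z,\zeta)$ satisfying these conditions:

- $(x,P)$ is a moment pair on $\Omega$, and $\sum_ac_j(a)x_a\le B_j$ for all $j$.
- $x_a=1$ on $A$, and $x_a=0$ on all other elements that are not free.
- $z_{h,i}$ is admissible for $h\times\{i\}$.
- $0\le\zeta_h\le\min(1,\sum_iz_{h,i})$.

Following the lift-and-project method (Lovász and Schrijver, 1991), define
$$\mathcal K_{l+1}=\bigcap_{a\in\Omega}\operatorname{conv}\big((\mathcal K_l\cap\{x_a=0\})\cup(\mathcal K_l\cap\{x_a=1\})\big).$$
These convex sets decrease with $l$ and retain all points with integral $x$. The set $\mathcal K_{l+1}$ is described by $2|\Omega|$ homogenized copies of $\mathcal K_l$. Optimizing over $\mathcal K_\Lambda$ is therefore a semidefinite program of polynomial size for fixed $\Lambda$.

A solution includes the convex decompositions in this definition. To *condition on $a$* is to move to the component with $x_a=1$ with probability $x_a$, and to the other component otherwise. Conditioning to reduce correlations is due to Barak et al. (2011) and Raghavendra and Tan (2012).

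> **Algorithm 1: Budgeted Design by Beta Rounding**
>
> Record every feasible design with at most $L$ elements. For each guess, maximize $\sum_hw_h\zeta_h$ over $\mathcal K_\Lambda$. Starting from that solution, run $\lceil(2/\epsilon)\ln(1/\delta)\rceil$ independent trials of these steps.
>
> 1. Choose $r$ uniformly from $\{0,\dots,\Lambda-1\}$. Condition $r$ times, each time on an element $a$ drawn with probability proportional to the current $\xi_a\sigma_a^2$. Do nothing if these numbers all vanish.
> 2. Run Subroutine 1 independently on each $V\times\{i\}$. Call the result $Y$.
> 3. Put $X=\sum_j(c_j(Y)-B_j)^+/s_j$. If $X>\eta$, record the empty design and end the trial.
> 4. For each violated constraint $j$, join arcs of lengths $\min(c_j(a),\theta_j)$, for $a\in Y$, into a circle. Mark the elements that meet a uniformly placed arc of length $\eta s_j$.
> 5. Delete all marked elements and record the result.
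>
> **Output:** the best recorded design.

**Theorem 2.** *For fixed $q$ and $\epsilon$, Algorithm 1 runs in polynomial time and returns a feasible design. With probability at least $1-\delta$, its value is at least $1-1/e-\epsilon$ times the maximum feasible value of $F$.*

The proof is in Appendix C. The case $k=q=1$ includes hypergraph Max-Cut with a size limit on one side. We can now prove the main result.

**Theorem 3.** *Fix $d$ and $\epsilon$. For all $k\ge1$ and all $m_1,\dots,m_k$, a randomized algorithm returns a feasible design for (1) such that, with probability at least $1-\delta$,*
$$\mathcal D(\mathcal E)\ge(1-1/e-\epsilon)\,\mathrm{OPT}.$$
*Its running time and number of samples are polynomial in the input size and $\log(1/\delta)$.*

*Proof.* Let $\eta=\epsilon/4$ and construct $F$ by Lemma 2. Put $K=\lceil2/\eta\rceil$, and apply Lemma 3 if $k>K$. At most $K+d$ linear constraints remain. Apply Theorem 2 with accuracy $\eta$ and failure probability $\delta/2$, and convert the result back to $k$ experiments. With probability at least $1-\delta$,
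$$\mathcal D(\mathcal E)\ge\big((1-1/e-\eta)(1-\eta)^2-\eta\big)\mathrm{OPT}\ge(1-1/e-4\eta)\,\mathrm{OPT}.\qquad∎$$

For fixed $k$, Lemma 3 is not needed, and the costs may also depend on the experiment.

**Proposition 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the constant $1-1/e$ in Theorem 3 cannot be increased, even for $k=1$ and $d=0$.*

The proof, in Appendix D, is a routine reduction from maximum coverage. It uses edge weights and a non-uniform prior.

## 4. Improved Algorithm for Bounded Clique Number

The ratio $1-1/e$ can be surpassed when $H$ has small cliques. Even for trees, the average-gain guarantee of Ghassami et al. (2019) is $1-1/e$.

**Theorem 4.** *Fix $\omega$. Suppose that $H$ has clique number at most $\omega$, the prior is uniform, and $d\le1$. For each fixed $\epsilon$, problem (1) has a deterministic polynomial-time $(1-\epsilon)$-approximation. If all $m_i=1$, or if $k$ is fixed, the time is also polynomial in $1/\epsilon$.*

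We combine tree automata with state-space trimming (Woeginger, 2000). Mauá et al. (2012) used trimming in a similar way for influence diagrams.

The automata come from the following result (Courcelle, 1990; Arnborg et al., 1991). Fix a treewidth bound and a monadic second-order formula with free vertex-set and edge-set variables. A directed graph within the bound can be encoded, in polynomial time, as a labelled binary tree in which each vertex and edge has its own node. Mark those nodes by their membership in the free sets. Then a fixed deterministic bottom-up finite automaton accepts exactly when the formula holds.

*Proof of Theorem 4.* First let $k$ be fixed, and scale the weights to integers. Since $H$ is chordal, its treewidth is less than $\omega$. Fix a reference orientation, and describe any orientation by its set $O$ of reversed edges. Call $O$ *valid* if the orientation has no cycle or v-structure. The following statement about $(\mathcal E_1,\dots,\mathcal E_k,O,J)$ is monadic second-order:

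> $O$ is valid, $J$ consists of one edge, and every valid $O'$ that agrees with $O$ on all split edges also agrees with $O$ on $J$.

Take its automaton and encoding tree. For a node and a partial design on its subtree, define a vector indexed by the states. The entry for a state is the sum of $\prod_{uv\in J}w(uv)$ over the markings of $O,J$ in the subtree that lead to that state.

These entries are nonnegative integers with polynomially many bits. Given the design's mark at a node, the vector there is a multilinear function of the children's vectors, with nonnegative coefficients. At the root, the accepting entries sum to $|\mathcal G|\,\mathcal D(\mathcal E)$.

Let the tree have $N$ nodes, and put $\theta=\epsilon/N$. The *type* of a partial design records its $k$ sizes, which entries are zero, and $\lfloor\log_{1+\theta}(\cdot)\rfloor$ of each other entry. The number of types is polynomial in the input size and $1/\epsilon$. Working upward, combine the stored partial designs of the children with each possible mark. Keep one cheapest design of each type.

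Consider any partial design on a subtree with $s$ nodes. By induction, some stored design has the same sizes, no greater cost, and a vector at least $(1+\theta)^{-s}$ times as large in every entry. Indeed, the children's factors multiply, and replacement within a type loses one more factor $1+\theta$. Since $(1+\theta)^{-N}\ge1-\epsilon$, the best feasible design stored at the root suffices.

If all $m_i=1$ and $k$ is arbitrary, use a single free set $\mathcal I$ of targets with $|\mathcal I|\le k$. Replace "split edges" in the formula by "edges meeting $\mathcal I$".

In the general case, apply Lemma 3 to $F=\mathcal D$ with $K=\lceil4/\epsilon\rceil$. The new size limits and the conversion do not require listing the hyperedges. Then use the fixed-$k$ algorithm with accuracy $\epsilon/2$. ∎

## 5. Conclusion

The $1-1/e$ guarantee for single-variable experiments extends to experiments of arbitrary sizes under cost budgets, although the objective is no longer monotone. For the uniform prior and bounded clique number, it improves to $1-\epsilon$.

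These results concern approximability, and we report no simulations. The exponent in Theorem 3 grows polynomially with $d$ and $1/\epsilon$, and the exponent in Theorem 4 depends on the size of an automaton. Finding practical algorithms with the same guarantees remains open.

## References

- Ageev, A. and Sviridenko, M. An approximation algorithm for hypergraph max $k$-cut with given sizes of parts. *ESA*, 2000.
- Arnborg, S., Lagergren, J., and Seese, D. Easy problems for tree-decomposable graphs. *J. Algorithms*, 1991.
- Barak, B., Raghavendra, P., and Steurer, D. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
- Buchbinder, N. and Feldman, M. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*, 2024.
- Chen, W.-K., Dafnis, N., and Paouris, G. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.
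- Choo, D. and Shiragur, K. Subset verification and search algorithms for causal DAGs. *AISTATS*, 2023.
- Courcelle, B. The monadic second-order logic of graphs I. *Inform. Comput.*, 1990.
- Eberhardt, F., Glymour, C., and Scheines, R. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among $N$ variables. *UAI*, 2005.
- Feige, U. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- Feige, U. and Langberg, M. The RPR² rounding technique for semidefinite programs. *J. Algorithms*, 2006.
- Ghassami, A., Salehkaleybar, S., Kiyavash, N., and Bareinboim, E. Budgeted experiment design for causal structure learning. *ICML*, 2018.
- Ghassami, A., Salehkaleybar, S., and Kiyavash, N. Interventional experiment design for causal structure learning. arXiv:1910.05651, 2019.
- Hauser, A. and Bühlmann, P. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 2012.
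- Kocaoglu, M., Dimakis, A., and Vishwanath, S. Cost-optimal learning of causal graphs. *ICML*, 2017.
- Kounias, E. Bounds for the probability of a union, with applications. *Ann. Math. Statist.*, 1968.
- Lindgren, E., Kocaoglu, M., Dimakis, A., and Vishwanath, S. Experimental design for cost-aware learning of causal graphs. *NeurIPS*, 2018.
- Lovász, L. and Schrijver, A. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.*, 1991.
- Makarychev, Y., Pittu, M. R., and Vakilian, A. Max-Cut with multiple cardinality constraints. *APPROX*, 2025.
- Mauá, D., de Campos, C., and Zaffalon, M. Solving limited memory influence diagrams. *JAIR*, 2012.
- Meek, C. Causal inference and causal explanation with background knowledge. *UAI*, 1995.
- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- Shanmugam, K., Kocaoglu, M., Dimakis, A., and Vishwanath, S. Learning causal graphs with small interventions. *NeurIPS*, 2015.
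- Slepian, D. The one-sided barrier problem for Gaussian noise. *Bell Syst. Tech. J.*, 1962.
- Sussex, S., Krause, A., and Uhler, C. Near-optimal multi-perturbation experimental design for causal structure learning. *NeurIPS*, 2021.
- Wienöbst, M., Bannach, M., and Liśkiewicz, M. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *JMLR*, 2023.
- Woeginger, G. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme? *INFORMS J. Comput.*, 2000.

# Appendices

## A. Proof of Lemma 3

To convert a new design, partition its $i$-th experiment among the old experiments $i,i+K,\dots$. The costs are unchanged, and (P3) applies.

For the other direction, let $\mathcal E^*$ be an old optimum. For $i\le K$, put
$$Q_i=m_{i+K}+m_{i+2K}+\cdots,\qquad n_i=Q_i+m_K,\qquad N=\sum_{i\le K}n_i.$$
The ordering of the sizes gives $Q_1\ge\dots\ge Q_K\ge Q_1-m_K$. Hence $n_1\le2n_K$ and $n_1/N\le2/K$.

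Let $Z$ be the union of all $\mathcal E_i^*$ with $i>K$, together with $\min(m_K,|\mathcal E_i^*|)$ vertices from each $\mathcal E_i^*$ with $i\le K$. Then $|Z|\le N$. Create $n_i$ slots labelled $i$, and inject $Z$ uniformly at random into the slots.

The new experiment $i$ consists of $\mathcal E_i^*\setminus Z$ and the vertices in slots labelled $i$. Its size is at most $m_i-m_K+n_i=m_i+Q_i$. No vertex is used more often than before, so the cost budgets hold.

Let $h$ be split by $\mathcal E^*$. If $h\cap Z=\emptyset$, it remains split. Otherwise take $v\in h\cap Z$ and $u\in h\setminus v$. The vertex $v$ lies in exactly one new experiment. For $h$ to be unsplit, $u$ must lie in that experiment and no other. This has probability at most $n_1/N$ if $u\notin Z$, and at most $(n_1-1)/(N-1)\le n_1/N$ if $u\in Z$. The expected new value is therefore at least $(1-2/K)F(\mathcal E^*)$. ∎

## B. Proof of Theorem 1

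The probability that $h$ is not split is
$$U_h=\mathbb E\prod_{v\in h}(1-p_v)+\mathbb E\prod_{v\in h}p_v.$$
We must show that $U_h\le e^{-z}$.

*Complementing* replaces $x_v$ by $1-x_v$ and $P_{uv}$ by $1-x_u-x_v+P_{uv}$. It gives a moment pair with the same $C$, the same $\tau$ and the same admissible values. Since $f_{1-x}(1-t)=1-f_x(t)$, it replaces $p$ by $1-p$ in distribution. Hence it preserves $U_h$.

### B.1. One variable

For $0\le x\le1$, define
$$a(x)=\frac{9x(1-x)}{\pi(2-x)^2},\qquad\beta(x)=\frac{24x^4}{(1+x)(1+2x)(1+3x)}.$$

**Lemma 4.** *Let $g$ be standard normal and $p=f_x(\Phi(g))$. Put $\check x=\min(x,1-x)$ and $\sigma^2=x(1-x)$. Then:*

1. *$\mathbb Ep=x$ and $\operatorname{Var}p=\sigma^2\check x/(1+\check x)$.*
2. *$\mathbb E[gp]\ge\sigma\sqrt{a(\check x)}$.*
3. *$\mathbb Ep^4\le\beta(x)$, and $\mathbb E(1-p)^s\le\dfrac{1-x}{1-x+sx}$ for all $s\ge1$.*

*Proof.* The cases $x\in\{0,1\}$ are immediate. Otherwise put $\gamma=x/(1-x)$ and $\tilde p=1-(1-\Phi(g))^\gamma$. This variable has law $\mathrm{Beta}(1,1/\gamma)$, so
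$$\mathbb E(1-\tilde p)^s=\frac1{1+\gamma s}=\frac{1-x}{1-x+sx},\qquad\mathbb E\tilde p^4=\beta(x).$$
For $x\le1/2$ we have $p=\tilde p$, which gives parts 1 and 3 in that range. Complementing gives part 1 for $x>1/2$.

For part 3 with $x>1/2$, the density of $p$ divided by that of $\tilde p$ is $\gamma^2t^{\gamma-1}(1-t)^{1-1/\gamma}$. This is log-concave, so the set where it is at least $1$ is an interval. Given a convex function $\varphi$, subtract the affine function that agrees with it at the ends of this interval. The difference is nonpositive inside the interval and nonnegative outside. Since $p$ and $\tilde p$ have equal means, it follows that $\mathbb E\varphi(p)\le\mathbb E\varphi(\tilde p)$. This proves part 3.

For part 2 we may assume $x\le1/2$, so that $\mathbb E[gp]=\mathbb E[g\Phi(g)^\gamma]$. The variable $s=2\Phi(g)-1$ is uniform on $(-1,1)$. The odd part of $\Phi(g)^\gamma=((1+s)/2)^\gamma$ is
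$$o(s)=2^{-\gamma}\sum_{j\text{ odd}}\binom\gamma js^j.$$
Its coefficients are nonnegative because $\gamma\le1$. Thus $o(s)/s$ is nondecreasing in $|s|$. So is $g/s$, because $\Phi$ is concave on $[0,\infty)$. Chebyshev's association inequality, under the probability measure weighted by $3s^2$, gives
$$\mathbb E[g\,o(s)]\ge3\,\mathbb E[gs]\,\mathbb E[s\,o(s)]=\frac3{\sqrt\pi}\cdot\frac{\gamma}{(\gamma+1)(\gamma+2)}=\frac3{\sqrt\pi}\cdot\frac{x(1-x)}{2-x}.$$
The last expression equals $\sigma\sqrt{a(x)}$. ∎

Let $\alpha_{v,j}$ be the coefficients of $p_v$ in the orthonormal Hermite basis. Then
$$\operatorname{Cov}(p_u,p_v)=\sum_{j\ge1}\alpha_{u,j}\alpha_{v,j}\rho_{uv}^j,\qquad\alpha_{v,1}=\mathbb E[g_vp_v].$$
Since $1-\check x^2\ge3/4$, part 1 gives $\operatorname{Var}p_v\le\frac43\sigma_v^4$. Cauchy–Schwarz now proves (3).

Put $b(x)=x/(1+x)-a(x)$. Parts 1 and 2 give $\sum_{j\ge2}\alpha_{v,j}^2\le\sigma_v^2b(\check x_v)$. Separating the term $j=1$, we obtain for $C_{uv}<0$
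$$-\operatorname{Cov}(p_u,p_v)\ge|C_{uv}|\Big(\sqrt{a(\check x_u)a(\check x_v)}-|\rho_{uv}|\sqrt{b(\check x_u)b(\check x_v)}\Big).\tag{4}$$
We will also use the elementary inequality
$$\sqrt{aa'}-\sqrt{bb'}\ge\sqrt{(a-b)(a'-b')}\qquad(a\ge b\ge0,\ a'\ge b'\ge0).\tag{5}$$

### B.2. Hyperedges of size two

Write $x=x_u$ and $y=x_v$. After complementing and swapping if necessary, $x\le y$ and $x+y\le1$. With $\Gamma=xy+(1-x)(1-y)$, we have
$$U_h=\Gamma+2\operatorname{Cov}(p_u,p_v),\qquad\tau_{uv}=1-\Gamma-2C_{uv}.$$
We show that $U_h\le e^{-\tau_{uv}}$. If $C_{uv}\ge0$, then (3) gives $U_h\le1-\tau_{uv}$, which suffices.

Now let $C_{uv}=-c<0$. Since $P_{uv}\ge0$, we have $c\le xy$. Put $\chi(t)=e^{-t}-1+t$. We will find $\kappa\in[0,1/3]$ such that
$$\operatorname{Cov}(p_u,p_v)\le-\kappa c\qquad\text{and}\qquad2xy(1-\kappa)\le\chi(x+y).\tag{6}$$

To see that this suffices, consider $c'\mapsto e^{-(1-\Gamma+2c')}-\Gamma+2\kappa c'$ on $[0,xy]$. It is nonincreasing, because $1-\Gamma+2c'\le1$ and $\kappa<1/e$. Its value at $xy$ is $\chi(x+y)-2xy(1-\kappa)\ge0$. Its value at $c$ is at most $e^{-\tau_{uv}}-U_h$.

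**Case 1: $y\le1/2$.** Here $\rho_{uv}^2\le\frac x{1-x}\cdot\frac y{1-y}$. For $0\le t\le1/2$,
$$a(t)-\frac t{1-t}\,b(t)=t\,\ell(t),\qquad\text{where }\ \ell(t)=\frac9{\pi(2-t)^2}-\frac t{1-t^2}.$$
Since $9/(4\pi)>0.71$, expanding in $t$ gives
$$\ell(t)\ge0.71\big(1+t+\tfrac34t^2+\tfrac12t^3\big)-t-\tfrac43t^3\ge0.71-0.29t.$$

Put $s=x+y$ and $\ell_0=\frac23-\frac s6+\frac{s^2}{30}$. Then
$$\ell(x)\ell(y)\ge0.5-0.21s\ge\ell_0^2.$$
The last inequality holds at $s=0$ and $s=1$, and $\ell_0^2$ is convex in $s$. By (4) and (5), the choice $\kappa=\ell_0\sqrt{xy}\le1/3$ satisfies the first part of (6).

The function $\nu\mapsto2\nu^2(1-\ell_0\nu)$ increases on $[0,1/2]$, and $\sqrt{xy}\le s/2$. Therefore
$$2xy(1-\kappa)\le\frac{s^2}2-\frac{s^3}6+\frac{s^4}{24}-\frac{s^5}{120}\le\chi(s).$$

**Preparation for $y>1/2$.** Put $\bar y=1-y$, so that $x\le\bar y<1/2$. We have
$$a(t)-b(t)=t\,\ell_1(t),\qquad\text{where }\ \ell_1(t)=\frac{18(1-t)}{\pi(2-t)^2}-\frac1{1+t}.$$
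Both summands of $\ell_1$ are concave on $[0,1/2]$. Also
$$\ell_1(0)>0.4,\qquad\ell_1(1/6)>0.5,\qquad\ell_1(1/4)>0.6,\qquad\ell_1(1/2)>0.6.$$
By (4) and (5), the first part of (6) holds whenever $\kappa\le\sqrt{x\bar y\,\ell_1(x)\ell_1(\bar y)}$.

**Case 2: $y>1/2$ and $x\le1/4$.** Take $\kappa=0$ if $x<1/6$, and $\kappa=x/2$ otherwise. Either way, $x(1-2\kappa)\le3/16$. The tangent to $\chi$ at $\ln2$ gives
$$\chi(x+y)-2xy(1-\kappa)\ge\tfrac12(x+y-1+\ln2)-2xy(1-\kappa).$$
The right side is nondecreasing in $y$. At $y=1/2$ it equals $\frac12\big(\ln2-\frac12-x(1-2\kappa)\big)$, which is positive.

**Case 3: $y>1/2$ and $x>1/4$.** Put $\nu=\sqrt{x\bar y}$, $\kappa=0.6\nu$ and $\Delta=\bar y-x=1-x-y$. Then
$$2xy(1-\kappa)=2\nu(1-\nu)(1-0.6\nu)-\Delta J,\qquad J=(1-0.6\nu)\frac{2\sqrt x}{\sqrt x+\sqrt{\bar y}}.$$
The cubic in $\nu$ is concave on $[0,1/2]$. At $\nu=0.4$ it has value $0.3648$ and slope $0.016$. Hence it is at most $0.3664<1/e$ on that interval.

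The quantity $J$ decreases in $\bar y$. Setting $\bar y=1/2$ and $t=\sqrt{x/2}\in[1/3,1/2]$ gives
$$J\ge\frac{4t(1-0.6t)}{1+2t}=0.64+\frac{2.4(t-\frac13)(0.8-t)}{1+2t}\ge0.64>1-1/e.$$
Therefore
$$2xy(1-\kappa)\le e^{-1}(1+\Delta)-\Delta\le e^{\Delta-1}-\Delta=\chi(x+y).$$
This proves (6) in all cases.

### B.3. Hyperedges of size three

Put $D=\frac12\sum_{\{u,v\}\subset h}\tau_{uv}\ge z$. We may assume $D>0$. The triangle inequality gives $\tau_{uv}\le D$. A split triple has exactly two split pairs. By B.2 and the concavity of $1-e^{-t}$,
$$1-U_h\ge\frac12\sum_{\{u,v\}}(1-e^{-\tau_{uv}})\ge\frac12\sum_{\{u,v\}}\frac{\tau_{uv}}D(1-e^{-D})=1-e^{-D}\ge1-e^{-z}.$$

### B.4. Hyperedges of size at least four

We use two results on a Gaussian vector $g$ with standard marginals and correlation matrix $\rho$, and on nonnegative measurable functions $\varphi_v$.

- **Slepian (1962).** If all $\varphi_v$ are nonincreasing, then replacing $\rho$ by an entrywise larger correlation matrix does not decrease $\mathbb E\prod_v\varphi_v(g_v)$. This is the orthant inequality integrated over level sets.
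- **Chen, Dafnis and Paouris (2015, Theorem 1(i)).** If $\rho\preceq\operatorname{diag}(s_v)$, then
$$\mathbb E\prod_v\varphi_v(g_v)\le\prod_v\big(\mathbb E\varphi_v(g_v)^{s_v}\big)^{1/s_v}.$$

Put $\mu=\sum_{v\in h}x_v$, $t=\mu/|h|$ and $T=\mu-z$. After complementing, we may assume $t\le1/2$. By (2),
$$0\le\sum_{u\in h\setminus v}P_{uv}\le T\qquad(v\in h).\tag{7}$$
If $\mu=0$, then $z=0$ and there is nothing to prove. So assume $\mu>0$.

**Step 1: all vertices are selected.** Choose the four vertices with the smallest $x_v$. Their mean is at most $t$. The function $\beta$ is increasing and log-concave on $(0,1]$. Hölder's inequality and Lemma 4, applied to these four vertices, give
$$\mathbb E\prod_{v\in h}p_v\le\beta(t).\tag{8}$$

**Step 2: no vertex is selected.** Define
$$\lambda(y)=\frac{-\ln(1-y)}y=\sum_{j\ge0}\frac{y^j}{j+1},\qquad\phi(T)=\frac1{1+T}\,\lambda\Big(\frac{t+T}{1+T}\Big).$$
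We claim that
$$\mathbb E\prod_{v\in h}(1-p_v)\le e^{-\mu\phi(T)}.\tag{9}$$
This is trivial if some $x_v=1$. Otherwise, consider the vertices of $h$ with $x_v>0$, and the correlation matrix $\rho'_{uv}=P_{uv}/\sqrt{x_ux_v}$ on them. Since $0\le P_{uv}\le\min(x_u,x_v)$,
$$C_{uv}\le P_{uv}\big(1-\max(x_u,x_v)\big)\le P_{uv}\sqrt{(1-x_u)(1-x_v)}.$$
Thus $\rho\le\rho'$ entrywise.

By (7) and diagonal dominance, $P\preceq\operatorname{diag}(x_v+T)$ on these vertices. Equivalently, $\rho'\preceq\operatorname{diag}(1+T/x_v)$. The two cited results and Lemma 4 now give
$$\mathbb E\prod_{v\in h}(1-p_v)\le\prod_{v\in h:\,x_v>0}\Big(\frac{1-x_v}{1+T}\Big)^{x_v/(x_v+T)}=\exp\Big(-\sum_{v\in h}\frac{x_v}{1+T}\,\lambda\Big(\frac{x_v+T}{1+T}\Big)\Big).$$
The summand is convex in $x_v$, by the series for $\lambda$. Jensen's inequality proves (9).

It remains to show that $e^{-z}-e^{-\mu\phi(T)}\ge\beta(t)$.

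**Step 3: reduction to the largest $z$.** Fix $\mu$ and $t$, and let $T$ vary over $T\ge T_0=(\mu-1)^+$. This range contains the actual value of $T$. We have
$$\phi(T)=\int_0^1\frac{ds}{(1-s)(1-t)+s(1+T)}.$$
Put $\nu=2(1+T)$. Using $\mu\le1+T$ and $1-t\ge1/2$, we get
$$-\mu\phi'(T)\le2\nu\int_0^1\frac{s\,ds}{(1+(\nu-1)s)^2}=\frac{2(\nu\ln\nu+1-\nu)}{(\nu-1)^2}\le1.$$
Hence $\mu\phi(T)-z=\mu\phi(T)+T-\mu$ is nondecreasing in $T$. At $T_0$ it equals $z_0(\lambda(y_0)-1)\ge0$, where
$$z_0=\min(1,\mu),\qquad y_0=1-\frac{1-t}{\max(1,\mu)}.$$
Since $z\le z_0$, we conclude that
$$e^{-z}-e^{-\mu\phi(T)}\ge e^{-z_0}\big(1-e^{-z_0(\lambda(y_0)-1)}\big).\tag{10}$$

**Step 4: the range $t\le1/4$.** Since $\mu\ge4t$, we have $4t\le z_0\le1$. Also $\lambda(y_0)-1\ge y_0/2\ge t/2$. The right side of (10) is therefore at least
$$e^{-1}(1-e^{-2t^2})\ge2e^{-1}t^2(1-t^2)>0.68\,t^2.$$
On the other hand, $\beta(t)\le24t^2\cdot\frac t{1+2t}\cdot\frac t{1+3t}\le\frac47t^2$.

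**Step 5: the range $1/4\le t\le1/2$.** Here $z_0=1$ and $y_0\ge y$, where $y=\frac54-\frac1{4t}\in[\frac14,\frac34]$. It suffices to prove
$$e^{-\lambda(y)}+\frac{24}{(5-4y)(6-4y)(7-4y)(8-4y)}\le\frac1e,\tag{11}$$
since the second term is $\beta(t)$. That term is convex in $y$. The tangents to the convex function $\lambda$ at $1/4$ and $3/4$ give
$$\lambda(y)\ge1.15+0.73\big(y-\tfrac14\big)\ \text{ on }\big[\tfrac14,\tfrac58\big],\qquad\lambda(y)\ge1.84-2.87\big(\tfrac34-y\big)\ \text{ on }\big[\tfrac58,\tfrac34\big].$$
Substituting these bounds makes the left side of (11) convex on each interval, so only the endpoints need checking. Both lines exceed $1.42$ at $5/8$.

| $y$ | Upper bound on the left side of (11) |
|---|---|
| $1/4$ | $e^{-1.15}+1/35<0.346$ |
| $5/8$ | $e^{-1.42}+0.111<0.353$ |
| $3/4$ | $e^{-1.84}+1/5<0.359$ |

All three are below $1/e>0.367$. Together with (8)–(10), Steps 4 and 5 give $U_h\le e^{-z}$. ∎

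## C. Proof of Theorem 2

There are at most $|\Omega|^{qL}$ guesses. For fixed $q$ and $\epsilon$, each takes polynomial time.

**Feasibility.** Suppose that $X\le\eta$ and constraint $j$ is violated. In step 4, the set $A_j$ contributes $L\theta_j$ to the circumference, and $Y\setminus A$ contributes more than $b_j$. So the circumference exceeds $s_j$.

The marked elements cost at least $\eta s_j\ge c_j(Y)-B_j$. Hence the recorded design is feasible. Each element is marked for $j$ with probability at most $(\eta s_j+\theta_j)/s_j\le\eta+1/L\le2\eta$. By (P2), deletion retains at least a $1-2q\eta$ fraction of $F(Y)$ in expectation.

**Value before deletion.** Let $F^*$ be the optimal value. An optimum with at most $L$ elements is found directly. Otherwise, fix the guess in which each $A_j$ consists of the $L$ most $c_j$-expensive elements of one optimum. This optimum gives an integral point of $\mathcal K_\Lambda$, so the relaxation has value at least $F^*$.

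Conditioning preserves the expectation of each $\zeta_h$ and ends at a point of $\mathcal K_0$. Given that point, the experiments are rounded independently. By Theorem 1, the hyperedge $h$ is split with probability at least
$$1-e^{-\sum_iz_{h,i}}\ge1-e^{-\zeta_h}\ge(1-1/e)\zeta_h.$$
The last bound is linear in $\zeta_h$. Averaging over the conditioning gives
$$\mathbb EF(Y)\ge(1-1/e)F^*.\tag{12}$$

**Effect of conditioning.** At a point of $\mathcal K_0$, define
$$\Psi=\sum_a\xi_a\sigma_a^2,\qquad Q=\sum_{a,a'}\xi_a\xi_{a'}C_{aa'}^2.$$
The budget constraints give $\Psi\le\sum_a\xi_ax_a\le q$.

Let $x^0,x^1$ be the two outcomes of conditioning on $a$. Definition 3 gives $P_{aa'}=x_ax^1_{a'}$, and so $C_{aa'}=\sigma_a^2(x^1_{a'}-x^0_{a'})$. The new value of $x_{a'}$ therefore has variance $C_{aa'}^2/\sigma_a^2$. This variance is also the expected decrease of $\sigma_{a'}^2$.

Averaging over $a$, one step decreases $\Psi$ in expectation by $Q/\Psi\ge Q/q$. If $\Psi=0$, then $Q=0$ too. Summing over $\Lambda$ steps shows that, after the random number of steps used by the algorithm,
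$$\mathbb EQ\le q^2/\Lambda=(qL)^{-2}.$$

**Budget violations.** Fix the conditioned point. Then $\mathbb Ec_j(Y)\le B_j$. The law of total variance, (3) and Cauchy–Schwarz give
$$\operatorname{Var}\frac{c_j(Y)}{s_j}\le\frac43\sum_{a,a'}\xi_a\xi_{a'}\sigma_a\sigma_{a'}|C_{aa'}|+\frac{\theta_jb_j}{s_j^2}\le\frac43\Psi\sqrt Q+\frac1L.$$
Averaged over the conditioning, this is at most $7/(3L)\le\eta^4/q^2$. Each term of $X$ thus has expectation at most $\eta^2/q$. Hence
$$\mathbb EX\le\eta^2,\qquad\Pr[X>\eta]\le\eta.$$

**Value lost in step 3.** Each element of $Y$ is feasible on its own. Scan the elements of $Y$, and start a new piece whenever the next element would make the current piece infeasible. The union of two consecutive pieces violates a constraint.

Since $\sum_jc_j(Y)/B_j\le q+X$, there are at most $1+2q+2X$ pieces. By (P1), $F(Y)\le(1+2q+2X)F^*$. Therefore
$$\mathbb E\big[F(Y)\mathbf 1_{X>\eta}\big]\le\big((1+2q)\eta+2\eta^2\big)F^*\le5q\eta F^*.$$

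**Combining the bounds.** With (12), the expected value of one trial is at least
$$(1-2q\eta)(1-1/e-5q\eta)F^*\ge(1-1/e-\epsilon/2)F^*.$$
No trial has value above $F^*$. So each trial reaches $(1-1/e-\epsilon)F^*$ with probability at least $\epsilon/2$. The probability that all trials fail is at most $\delta$. ∎

## D. Proof of Proposition 1

In maximum coverage, we choose $m$ members of a family $\mathcal S$ of subsets of $[N]$ to cover as many elements as possible. Approximating this within $1-1/e+\epsilon$ is NP-hard for every fixed $\epsilon>0$ (Feige, 1998). We may assume that every element belongs to some set.

Put $L=\lceil2mN/\epsilon\rceil$. Let the essential graph be complete on $\mathcal S$ and the additional vertices $a_{j,l},b_{j,l}$, for $j\le N$ and $l\le L$. Give each edge $a_{j,l}b_{j,l}$ weight one and every other edge weight zero. Allow one experiment of size at most $m$.

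The prior is uniform over $G_1,\dots,G_N$. The DAG $G_j$ orders the vertices as follows:

1. all $a_{j,l}$;
2. the sets containing $j$;
3. all $b_{j,l}$;
4. the remaining sets;
5. the remaining pairs $a_{j',l},b_{j',l}$, with the two members of each pair consecutive.

In a complete DAG, $M_G(uv)$ is the interval of the order from $u$ to $v$. Indeed, an intervention between them orients $uv$ by acyclicity, while reversing the interval is invisible to an intervention outside it. By Lemma 1, a family of $m$ sets covering $t$ elements gives an experiment of value at least $Lt/N$.

Conversely, take any feasible experiment. Replace each additional vertex with index $j$ by a set containing $j$, and suppose that the resulting family covers $t$ elements. In $G_j$, the original experiment orients an edge $a_{j,l}b_{j,l}$ only if $j$ is covered. It orients at most $m$ other weighted edges. Its value is therefore at most $Lt/N+m$.

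Since $mN/L\le\epsilon/2$, a ratio of $1-1/e+\epsilon$ for (1) would give a ratio of $1-1/e+\epsilon/2$ for maximum coverage. ∎
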